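\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Halving the Perturbation Variance of Private Federated Learning over Arbitrarily Many Adaptive Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) with an untrusted server, users obtain $(\epsilon,\delta)$-differential privacy (DP) by perturbing every upload. Yuan \textit{et al.} calibrated a geometric series of Gaussian noise variances in proportion to $2\ln(1/\delta)/\epsilon^2$. Exact privacy accounting does not lower the factor $2$ as $\delta\to0$. This paper presents an interactive mechanism that replaces this factor by $1$. The mechanism answers any number of adaptively chosen sums of clipped per-record vectors, under any amplitude schedule, including one adjusted online. Its transcript is close in total variation to that of Gaussian perturbation with half the usual variance, or one eighth when adjacent datasets differ by a replacement. The result holds for fixed $\epsilon$ when $\ln(1/\delta)$ grows faster than $\ln^4 n$, where $n$ is the local dataset size. A lower bound shows that the factor $1$ is optimal. As a consequence, we determine the minimax excess loss of private FL, including its leading constant, for smooth Polyak--{\L}ojasiewicz objectives with a bounded Hessian trace. This loss is half of what any protocol certified by concentrated or Gaussian DP can reach. The results are asymptotic, and the mechanism is not computationally efficient.
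\end{abstract}

\section{Introduction}
Federated learning (FL) keeps training records on the devices of their owners, but the uploaded updates still depend on those records. Differential privacy (DP)~\cite{DR} limits what the updates disclose. Training takes many rounds, and each query depends on earlier answers. The attainable accuracy is therefore set by the noise needed to protect a whole interaction.

Yuan \textit{et al.}~\cite{Yuan} gave the $m$-th of $M$ aggregations the noise variance $\vartheta^{m-1}\sigma^2$. For sensitivity $\Delta s$ and participation ratio $q$, their Theorem~1 uses the moments accountant~\cite{Abadi} to prescribe
\begin{equation}\label{eq:source}
\sigma^2=\frac{2qV(\Delta s)^2\ln(1/\delta)}{\epsilon^2},\qquad V=\sum_{m=1}^M\vartheta^{1-m}.
\end{equation}
They also recalibrated the series online, and bounded the training loss under the Polyak--{\L}ojasiewicz (PL) condition. In~\cite{Hong}, a decaying schedule was derived by minimizing a PL bound for centralized training. Lowy \textit{et al.}~\cite{Lowy} treated nonconvex PL losses without a trusted server, and Menart \textit{et al.}~\cite{Menart} treated the Kurdyka--{\L}ojasiewicz class. In~\cite{Auddy}, federated estimation rates under Gaussian DP were determined up to logarithmic factors.

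For Gaussian noise, the calibration problem is solved exactly. The privacy curve of one release is known~\cite{BW}, and so is that of a composition~\cite{DRS}, even when the amplitudes are chosen online~\cite{ST}. As $\delta\to0$, these results keep the factor $2$ in~\eqref{eq:source}. Wei \textit{et al.}~\cite{WBP} proved that, for small $\delta$, no other additive noise improves on a Gaussian release as the dimension grows.

The studies above leave room for perturbations whose law depends on the data. For a single release, one can modify the output densities in their tails and normalize once. This does not extend directly to FL. An upload cannot be withdrawn, future queries are unknown, and the normalizing constants of many rounds themselves leak information. This paper gives a mechanism that overcomes these obstacles. The contributions are as follows.
\begin{itemize}
\item We halve the variance in~\eqref{eq:source} for sums of clipped per-record vectors. The result covers every schedule, online adjustment, every dimension and any number of adaptive rounds (Theorem~\ref{th:main} and Corollary~\ref{co:geo}). This is the main result.
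\item We certify that the new constant is optimal, by a lower bound for all mechanisms (Theorem~\ref{th:low}).
\item We derive a convergence bound that decreases in $M$ and needs neither convexity nor similarity between users (Theorem~\ref{th:conv}). Its leading constant is minimax optimal among all interactive protocols (Corollary~\ref{co:mm}).
\end{itemize}

Several ingredients come from earlier work. Likelihood envelopes over nearby datasets were used by Borgs \textit{et al.}~\cite{BCSZ} and Fitzsimons~\cite{Fitz}. Feldman and Zrnic~\cite{FZ} withdrew individual records during an interaction. Our random stopping is in the spirit of the sparse vector technique~\cite{DR}, and Lemma~\ref{le:Z} uses the stability argument for follow-the-regularized-leader~\cite{SS}. The lower bound refines the combination of fingerprinting and group privacy of Steinke and Ullman~\cite{SU}. It passes to many users by the conditional independence argument of~\cite{McG}. The Hessian trace was used in place of the dimension in~\cite{Ma}.

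Section~\ref{se:model} describes the system. Section~\ref{se:mech} presents the mechanism and its privacy, Section~\ref{se:conv} analyzes convergence, and Section~\ref{se:end} concludes. Proofs are in the appendices.

\textit{Notation:} $\Lambda=\ln(1/\delta)$ and $t_+=\max\{t,0\}$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. Datasets are multisets, and $D\pm x$ denotes insertion or removal of a record. The standard Gaussian density in any dimension is $\mathsf n(\cdot)$, with value $1$ in dimension zero.

\section{System Model}\label{se:model}
\subsection{Federated Learning}
There are $U$ users. User $k$ holds a dataset $D_k$ of at most $n$ records, where $n$ is public. The server wants to minimize
\begin{equation}\label{eq:F}
F(w)=F_0(w)+\frac1{Un}\sum_{k=1}^U\sum_{x\in D_k}f(w;x),\qquad w\in\mathbb R^d,
\end{equation}
where $F_0$ is a public regularizer.

In round $m$, the server sends a user a map $\psi_m$ from records to $\mathbb R^d$, a bound $\Delta_m\ge\sup_x\|\psi_m(x)\|$ and an amplitude $\sigma_m$. The main example is $\psi_m(x)=\nabla f(w;x)/n$ at the current model. The \emph{Gaussian answer} on dataset $D$ is
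\begin{equation}\label{eq:gauss}
\sum_{x\in D}\psi_m(x)+\mathcal N(0,\sigma_m^2I),
\end{equation}
and the \emph{cost} of the round is $\Delta_m^2/\sigma_m^2$. A user with \emph{budget} $\nu^2$ declines any round that would bring its total cost above $\nu^2$.

\subsection{Threat Model}
The server sees every upload and knows who sent it. It may choose queries, amplitudes, participants and the stopping time from everything it has seen.

For lower bounds we allow any finite protocol of the following form. Users have independent private coins. Each message is a function of the sender's data, the sender's coins and the transcript so far. The transcript contains all messages and the server's coins.

\section{Proposed DP Perturbation with Reduced Noise Variance}\label{se:mech}
\subsection{Definition of DP}
\begin{definition}
A user's mechanism is $(\epsilon,\delta)$-DP if, for every server, the transcript laws satisfy $P_D(E)\le e^\epsilon P_{D'}(E)+\delta$ for all events $E$ and all adjacent datasets $D,D'$ of size at most $n$. A protocol is $(\epsilon,\delta)$-DP if its transcript satisfies this inequality for each user, with the other datasets fixed.
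\end{definition}

Adjacency means either insertion or removal of one record, or replacement of one record. With worst-case queries, Gaussian answers of total cost $\nu^2$ are exactly as distinguishable as $\mathcal N(0,1)$ and $\mathcal N(\nu,1)$ under the first notion. Under the second, the shift is $2\nu$~\cite{DRS,ST}. For fixed $\epsilon$ and $\delta\to0$, the largest admissible budgets are therefore~\cite{BW}
\begin{equation}\label{eq:old}
(1+o(1))\frac{\epsilon^2}{2\Lambda}\qquad\text{and}\qquad(1+o(1))\frac{\epsilon^2}{8\Lambda}.
\end{equation}

\subsection{Proposed Perturbation Mechanism}
The mechanism differs appreciably from~\eqref{eq:gauss} only when past noise is unusually correlated with some record. It then lowers the weight of that record. When many records are affected at once, it also stops at random.

\subsubsection{Parameters}
Fix $\epsilon>0$ and a slack $\xi\in(0,1)$. Choose an integer $J\ge\max\{3,4\epsilon^2\}$, depending only on these, such that
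\begin{equation}\label{eq:J}
\epsilon_0:=\epsilon-\frac{2\epsilon}{\sqrt J}-\frac{14}J>\frac4J,\qquad \epsilon_0\Big(\epsilon_0-\frac2J\Big)>(1-\xi)\epsilon^2 .
\end{equation}
For a tolerance $\beta$, put $\Gamma=\ln(n\Lambda/\beta)$ and
\begin{gather*}
\nu^2=\frac{(1-\xi)\epsilon^2}{\Lambda},\qquad \lambda=J^{-2},\qquad \zeta=J^{-3},\qquad \omega=\frac{\lambda}{4\Gamma},\qquad A=\frac{8\Lambda}{\lambda},\\
g_{\max}=\frac{\nu^2A}{\omega\zeta},\qquad B=\frac{2(\Gamma+g_{\max})}{\zeta},\qquad H=\frac{\epsilon_0(\epsilon_0-4/J)}{2\nu^2}.
\end{gather*}
We use the functions
\begin{gather*}
\varphi(t)=\omega\ln\big(1+e^{(t-\lambda)/\omega}\big),\qquad \pi(a)=\lambda a+\omega\big[a\ln a+(1-a)\ln(1-a)\big],\\
g(s)=\min\big\{g_{\max},\ln(1+e^{\zeta s-\Gamma})\big\},\qquad \chi(s)=B\chi_0(s/B).
\end{gather*}
Here $\chi_0$ is a fixed smooth concave function that equals $s$ on $[0,1]$ and is constant on $[2,\infty)$.

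\subsubsection{Steps and epochs}
Divide the budget into $J$ consecutive \emph{epochs} of cost $\nu^2/J$. Split each round into \emph{steps} that take fractions $\theta_t$ of its cost. Each step lies in one epoch and has cost $r_t\le r_0$, where $r_0>0$ is fixed in Lemma~\ref{le:Z}.

In step $t$ of round $m$, record $x$ contributes $x_t=\sqrt{\theta_t}\,\psi_m(x)/\sigma_m$, so $\|x_t\|^2\le r_t$. The user generates a vector $Y_t$ in each step and answers the round with $\sigma_m\sum_t\sqrt{\theta_t}\,Y_t$. If $Y_t=\sum_{x\in D}x_t+\mathcal N(0,I)$, this is the Gaussian answer.

\subsubsection{Target log-density}
Consider epoch $j$. Concatenate its steps so far into vectors $Y$ and $x$, so that $\|x\|^2\le\nu^2/J$. Define the residual $z_D=Y-\sum_{x\in D}x$ and
\begin{align}
S_D^\pm&=\sum_{x\in D}\varphi(\pm\ip{x}{z_D}),\qquad S_D=S_D^++S_D^-,\nonumber\\
\Phi_D&=\max_{a\in[0,1]^D}\Big\{\ln\mathsf n\Big(z_D+\sum_{x\in D}a_xx\Big)-\sum_{x\in D}\pi(a_x)\Big\},\label{eq:Phi}\\
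C_D&=\chi(S_D)-\chi(S_D^-).\nonumber
\end{align}
We call $\ip{x}{z_D}$ the \emph{score} of $x$. The entropy term makes the maximizer $a_D$ in~\eqref{eq:Phi} unique and interior. Write $u_D=z_D+\sum_xa_{D,x}x$. The envelope $\Phi_D$ discounts records with negative scores, and $C_D$ discounts a limited number of records with positive scores.

We add a superscript $j$ when the epoch matters, and set
\[
\Psi_D^j=\Phi_D^j-C_D^j,\qquad \Psi_D=\sum_{j=1}^J\Psi^j_D,\qquad \bar S_D=\sum_{j=1}^JS_D^j,\qquad \cL^j(D,x)=\Psi_D^j-\Psi_{D-x}^j .
\]
An epoch that has not begun has $\Phi_D^j=C_D^j=|D|\varphi(0)$, and hence $\Psi^j_D=0$.

Let $\cL^{\le j}=\cL^1+\dots+\cL^j$. At the end of epoch $j$, define recursively, starting from $Q_D(0)=0$ and $Q_\emptyset(j)=0$,
\begin{equation}\label{eq:Q}
Q_D(j)=\min\Big\{H,\ \max\Big\{Q_D(j-1),\ \max_{x\in D}\big[Q_{D-x}(j)+\cL^{\le j}(D,x)-\epsilon_0\big]\Big\}\Big\}.
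\end{equation}
The mechanism multiplies its survival probability by $e^{-Q_D}$, which removes excess privacy loss. Extra stopping governed by $g$ hides this correction.

\medskip\noindent\textbf{Algorithm 1} (perturbation at a user with dataset $D$). Perform the following in each step $t$.
\begin{enumerate}
\item If $\|a_D\|_1>A$ in the current epoch, stop.
\item Let $Z=\int e^{\Psi_D(t)-\Psi_D(t-1)}\,dY_t$. With $\bar S_D$ evaluated before the step, stop with probability $1-e^{-h}$, where
\[
h=g(\bar S_D)\,r_t/\nu^2-\mathbf 1\{\bar S_D>B/2\}\ln Z .
\]
\item Draw $Y_t$ from the density $e^{\Psi_D(t)-\Psi_D(t-1)}/Z$.
\item (\emph{Checkpoint.}) If the step completes epoch $j$, stop with probability $1-e^{-h'}$, where $h'=g(\bar S_D)+Q_D(j)-Q_D(j-1)$ is evaluated after the step.
\end{enumerate}
After stopping, the user answers $\perp$ in every round. Appendix~\ref{ap:main} shows that $h\ge0$.

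\subsection{Privacy Analysis}
\begin{theorem}\label{th:main}
For every $\epsilon>0$ and $\xi\in(0,1)$ there is $c>0$ with the following property. Let $\delta\le1/e$, $\beta\le1/2$ and $n\ge1$ satisfy $\ln(n\Lambda/\beta)\le c\Lambda^{1/4}$. Run Algorithm~1 with the budget
\begin{equation}\label{eq:budget}
\sum_m\frac{\Delta_m^2}{\sigma_m^2}\le(1-\xi)\frac{\epsilon^2}{\ln(1/\delta)} .
\end{equation}
Then, in every dimension and for any number of adaptive rounds:
\begin{enumerate}
\item the mechanism is $(\epsilon,\delta)$-DP under both notions of adjacency;
\item for every dataset and every server, its transcript is within total variation distance $\beta$ of the transcript of the Gaussian answers~\eqref{eq:gauss}.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

\begin{remark}
As $\xi\to0$, the budget~\eqref{eq:budget} exceeds the two budgets in~\eqref{eq:old} by factors $2$ and $8$. Online adjustment needs no separate analysis. The server may change the remaining amplitudes and the number of rounds at any time, subject to~\eqref{eq:budget}.
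\end{remark}

\begin{corollary}\label{co:geo}
Fix $\epsilon>0$ and $\xi\in(0,1)$, and let $\delta\to0$ with $\ln(n/\beta)=o(\Lambda^{1/4})$. Suppose that $\Delta_m=\Delta$, and that a user is selected independently with probability $q$ in each of $M$ rounds. Take $\sigma_m^2=\vartheta^{m-1}\sigma^2$ with
\[
\sigma^2=(1+\xi)\frac{qV\Delta^2\ln(1/\delta)}{\epsilon^2}.
\]
For small $\delta$, there is an $(\epsilon,\delta)$-DP mechanism whose transcript differs from that of the Gaussian answers by at most $\beta+4(1-q)\max_m\vartheta^{1-m}/(\xi^2qV)$ in total variation.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} with budget $\frac{1+\xi/2}{1+\xi}\epsilon^2/\Lambda$. A round is declined only if the sum of $\vartheta^{1-m}$ over the selected rounds exceeds $(1+\xi/2)qV$. This sum has mean $qV$ and variance at most $q(1-q)V\max_m\vartheta^{1-m}$. Chebyshev's inequality gives the claim.
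\end{proof}

The second error term vanishes under full participation, and it is small when the cost is spread over many selected rounds. Up to the slack, the variance is one half of~\eqref{eq:source} with $\Delta s=\Delta$, and one eighth with $\Delta s=2\Delta$.

\subsection{Optimality of the Noise Variance}
In this subsection, records are vectors in the unit ball of $\mathbb R^d$ and $s(D)=\sum_{x\in D}x$.

\begin{theorem}\label{th:low}
Fix $\epsilon>0$ and $\xi\in(0,1)$. Let $\delta\to0$ with $d/\Lambda\to\infty$ and $n/d\to\infty$. The following hold for small $\delta$.
\begin{enumerate}
\item There is a prior on datasets of size at most $n$ under which every $(\epsilon,\delta)$-DP estimator $Y$, for either notion of adjacency, has $\E\|Y-s(D)\|^2\ge(1-\xi)d\Lambda/\epsilon^2$.
\item Suppose also that $n/(d\Lambda)\to\infty$. There is a prior under which every estimator with $\mathrm{KL}(P_D\|P_{D-x})\le(1+o(1))\epsilon^2/(4\Lambda)$ for all $D$ and $x\in D$ has $\E\|Y-s(D)\|^2\ge(2-\xi)d\Lambda/\epsilon^2$.
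\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:low}.\end{proof}

\begin{remark}\label{re:kl}
Part 1 shows that $1-\xi$ cannot be replaced by $1+\xi$ in~\eqref{eq:budget}: take $\beta=n^{-2}$ and project the answer onto the ball of radius $n$. Part 2 covers every mechanism whose $(\epsilon,\delta)$ guarantee for insertion and removal is deduced from a zero-concentrated DP~\cite{BS} or Gaussian DP~\cite{DRS} parameter. Such a deduction must be valid for the Gaussian pair with the same parameter, so~\eqref{eq:old} gives the stated bound on the divergence.
\end{remark}

\section{Convergence of Privacy-Preserving FL under the Proposed Perturbation}\label{se:conv}
\subsection{Definitions and Assumptions}
\begin{assumption}\label{as}
The objective~\eqref{eq:F} has minimum value $F^*$, and the following hold with public constants.
\begin{enumerate}
\item $\|\nabla f(w;x)\|\le G$ for all $w$ and $x$.
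\item $F$ is $L$-smooth and $\|\nabla F\|^2\ge2\mu(F-F^*)$, where $\kappa=L/\mu\ge1$.
\item $\E F(w+tN)\le F(w)+L_{\rm tr}t^2/2$ for all $w$ and $t$, where $N\sim\mathcal N(0,I)$ and $L_{\rm tr}>0$.
\item The initial model satisfies $F(w_0)-F^*\le\Theta$.
\end{enumerate}
\end{assumption}

Smoothness gives item 3 with $L_{\rm tr}=dL$. If $F$ is twice continuously differentiable, any upper bound on $\operatorname{tr}\nabla^2F$ can be used. We measure the excess loss capped at the initial bound $\Theta$, and define
\[
\mathcal R(\hat w)=\E\min\{F(\hat w)-F^*,\Theta\},\qquad \cE=\frac{L_{\rm tr}G^2\ln(1/\delta)}{2\mu^2Un^2\epsilon^2}.
\]

\subsection{Convergence Analysis}
In rounds $m=0,\dots,M-1$, every user answers $\psi_m(x)=\nabla f(w_m;x)/n$ by Algorithm~1, with $\sigma_m^2=MG^2/(n^2\nu^2)$. Let $\bar y_m$ be the average answer, reading $\perp$ as zero. With $\cE'=\cE/(1-\xi)$ and $b_0=\Theta$, the server sets
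\begin{equation}\label{eq:gd}
w_{m+1}=w_m-\eta_m\big(\nabla F_0(w_m)+\bar y_m\big),\qquad \eta_m=\frac{b_m}{Lb_m+\mu M\cE'},\qquad b_{m+1}=(1-\mu\eta_m)b_m .
\end{equation}
The amplitude of the perturbation of the model is thus proportional to the decreasing sequence $\eta_m$.

\begin{theorem}\label{th:conv}
Under Assumption~\ref{as} and the conditions of Theorem~\ref{th:main}, this protocol is $(\epsilon,\delta)$-DP. For every $M>M_0:=\kappa\,(\ln(\Theta/\cE))_+$,
\[
\mathcal R(w_M)\le\frac{\cE}{(1-\xi)(1-M_0/M)}+U\beta\Theta .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:conv}.\end{proof}

\begin{remark}
Unlike the bound in~\cite[Thm.~3, Cor.~1]{Yuan}, this bound decreases in $M$ and has no heterogeneity term. The numerical constants are not directly comparable, since the proof there takes the noise power to be $\sigma^2$ without a dimension factor. With $L_{\rm tr}=dL$, the quantity $\cE$ is the rate of~\cite{Lowy} without its logarithmic factors. If only $K$ users can upload in one aggregation, each round can be spread over $\lceil U/K\rceil$ aggregations.
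\end{remark}

\subsection{Optimal Utility}
\begin{corollary}\label{co:mm}
Fix $\epsilon>0$. Suppose that $p:=\lfloor L_{\rm tr}/\mu\rfloor\le d$ and $\Theta\ge2G^2/\mu$. Let $\delta\to0$ with
\[
p/\Lambda\to\infty,\qquad n/p\to\infty,\qquad \ln(nU\mu\Theta/G^2)=o(\Lambda^{1/4}).
\]
Then the minimax value of $\mathcal R$, over all $(\epsilon,\delta)$-DP protocols and all instances satisfying Assumption~\ref{as}, is $(1+o(1))\cE$. If also $n/(p\Lambda)\to\infty$, every protocol certified as in Remark~\ref{re:kl} has worst-case risk at least $(2-o(1))\cE$.
\end{corollary}
\begin{proof}See Appendix~\ref{ap:mm}.\end{proof}

There is no restriction on $\kappa$. The protocol uses more than $\kappa$ adaptive rounds of equal cost, so it matters that Theorem~\ref{th:main} does not limit their number.

\section{Conclusion}\label{se:end}
We have shown that adaptive sums of clipped vectors can be released with total cost $(1-o(1))\epsilon^2/\ln(1/\delta)$. This is twice what Gaussian noise permits, and it is optimal. It gives the exact leading constant of private FL for PL objectives with a bounded Hessian trace. The mechanism needs $\ln(1/\delta)$ to dominate $\ln^4n$, and the recursion~\eqref{eq:Q} ranges over all subsets of the local data. We therefore make no claim about practical parameter values. An efficient interactive mechanism, and the interactive constant for polynomially small $\delta$, are not obtained here.

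\appendices
\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
Asymptotic notation refers to $\Gamma^4/\Lambda\to0$, which forces $\Lambda,\Gamma\to\infty$. Constants may depend on $\epsilon$ and $\xi$. All estimates are uniform in the dimension, datasets, queries and history. We have
\[
\nu^2\asymp1/\Lambda,\qquad \omega\asymp1/\Gamma,\qquad A\asymp\Lambda,\qquad g_{\max}\asymp B\asymp\Gamma .
\]
By conditioning on the server's coins and taking limits over the horizon, we may assume a deterministic server and a bounded number of steps. We analyze the sequence of all $Y_t$ together with the place where the mechanism stops. The server's view is a function of this sequence.

The following facts are elementary:
\begin{gather}
\varphi(t)=\max_{a\in[0,1]}\{at-\pi(a)\},\qquad (t-\lambda)_+\le\varphi(t)\le(t-\lambda)_++\omega,\qquad \pi\ge-\omega,\label{eq:f1}\\
0\le\varphi'\le\min\{1,\varphi/\omega\},\qquad 0\le\varphi''\le\varphi'/\omega,\qquad \varphi(t+s)\le e^{|s|/\omega}\varphi(t).\label{eq:f2}
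\end{gather}
Also $0\le\chi'\le1$, $s\chi'(s)\le2B$ and $0\le C_D\le S_D$. Both $g$ and $\ln g$ are $\zeta$-Lipschitz, and $g=g_{\max}$ on $[B/2,\infty)$.

Comparing $a_D$ with $a=0$ in~\eqref{eq:Phi} gives $\sum_x[a_{D,x}\ip{x}{z_D}+\pi(a_{D,x})]\le0$. By~\eqref{eq:f1} and~\eqref{eq:f2}, $a(\omega-\ell)-\pi(a)\le3\varphi(-\ell)$ for all $a$ and $\ell$. Summing over the records yields
\begin{equation}\label{eq:a}
\|a_D\|_1\le3S_D^-/\omega .
\end{equation}

\subsection{Effect of One Record}
\begin{lemma}\label{le:edge}
Let $D'=D+x$. In any epoch $j$ and at any time, write $\ell=\ip{x}{z_{D'}}$, $W=\ip{x}{u_{D'}}$ and $T^\pm=S_{D'}^\pm-\varphi(\pm\ell)$. Then:
\begin{enumerate}
\item[(i)] $T^\pm$ is within a factor $e^{\nu^2/\omega}$ of $S_D^\pm$. If $T^-<2B$, then $|W-\ell|\le o(1)(1+|W|)$.
\item[(ii)] $-\lambda\le\Phi_{D'}-\Phi_D\le W_++o(1)$.
\item[(iii)] $-2\lambda\le\cL^j(D',x)\le(1+o(1))|W|+o(1)$.
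\item[(iv)] If $S_{D'}\le B$, then $\cL^j(D',x)\le2\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Inserting $x$ changes every other score by at most $\nu^2$, so~\eqref{eq:f2} gives the first claim. If $T^-<2B$, then~\eqref{eq:a} gives
\[
|W-\ell|\le\nu^2\|a_{D'}\|_1\le3\nu^2(2B+|\ell|+\omega)/\omega=o(1)(1+|\ell|),
\]
which implies the second.

(ii) Extend $a_D$ by $a_x=1$ or by $a_x=0$. This gives
\begin{equation}\label{eq:ext}
\Phi_{D'}-\Phi_D\ge\max\{-\lambda,\ \ip{x}{u_D}-\nu^2\}.
\end{equation}
Restricting $a_{D'}$ to $D$ gives the residual $u_{D'}+(1-a_{D',x})x$. Hence $\Phi_{D'}-\Phi_D\le W_++\nu^2+\omega$.

(iii) Put $T=T^++T^-$. By (i) and $s\chi'(s)\le2B$, we have $C_D=\chi(T)-\chi(T^-)+o(1)$. Thus $C_{D'}-C_D=I_++I_-+o(1)$, where
\begin{align*}
I_+&=\chi(T+\varphi(-\ell)+\varphi(\ell))-\chi(T+\varphi(-\ell))\in[0,\varphi(\ell)],\\
I_-&=[\chi(T+\varphi(-\ell))-\chi(T)]-[\chi(T^-+\varphi(-\ell))-\chi(T^-)]\in[-\varphi(-\ell),0].
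\end{align*}
The sign of $I_-$ follows from concavity. If $T^-\ge2B$, both terms vanish and (ii) suffices.

Otherwise $S_D^-\le3B$, so $\ip{x}{u_D}=\ell+o(1)$ by~\eqref{eq:a}. Then~\eqref{eq:ext} gives
\[
\cL^j\ge\max\{-\lambda,\ell\}-(\ell-\lambda)_+-o(1)\ge-2\lambda .
\]
Moreover $\cL^j\le W_++(-\ell)_++o(1)$, and (i) gives the upper bound.

(iv) Here $\chi$ is linear on the relevant range, so $I_-=0$ and $I_+=\varphi(\ell)\ge\ell_+-\lambda$. Also $W=\ell+o(1)$ by~\eqref{eq:a}. Now apply (ii).
\end{proof}

\subsection{The Checkpoint Correction}
\begin{lemma}\label{le:Q}
Let $D'=D+x$. The following hold at the end of epoch $j$.
\begin{enumerate}
\item[(i)] $\cL^{\le j}(D',x)-Q_{D'}(j)+Q_D(j)\le\epsilon_0$, unless $Q_{D'}(j)=H$ and $\cL^{\le j}(D',x)>\epsilon_0$.
\item[(ii)] $\cL^{\le j}(D',x)-Q_{D'}(j)+Q_D(j)\ge-2\lambda j$.
\item[(iii)] Every dataset $D$ with $\bar S_D\le B/2$ has $Q_D(j)=0$.
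\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $Q_{D'}(j)<H$, use~\eqref{eq:Q}. Otherwise use $Q_D(j)\le H$.

(ii) Put $R=\cL^{\le j}(D',x)+2\lambda j$, which is nonnegative by Lemma~\ref{le:edge}(iii). We prove $Q_{D'}(j)\le Q_D(j)+R$ by induction on $j$ and $|D|$. This is clear if $Q_D(j)=H$. Otherwise $Q_D(j)$ dominates every term of its inner maximum in~\eqref{eq:Q}, and we check the terms for $D'$.

The term $Q_{D'}(j-1)$ is at most $Q_D(j-1)+R$, by induction and $\cL^j\ge-2\lambda$. The term that removes $x$ is at most $Q_D(j)+R$. For $y\in D$, the definition of $\cL$ gives
\[
\cL^{\le j}(D',y)+\cL^{\le j}(D'-y,x)=\cL^{\le j}(D',x)+\cL^{\le j}(D,y).
\]
By induction, the term that removes $y$ is therefore at most $Q_{D-y}(j)+\cL^{\le j}(D,y)-\epsilon_0+R\le Q_D(j)+R$.

(iii) Let $i^*=\lfloor\epsilon_0/\nu^2\rfloor$. Follow maximizing terms in~\eqref{eq:Q} until the current value of $Q$ is zero or $i^*$ records have been removed. We obtain distinct members $x_1,\dots,x_i$ of $D$, datasets $D^k=D-x_1-\dots-x_k$ and indices $j_k\le j$ with
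\begin{equation}\label{eq:chain}
Q_D(j)\le\Sigma_i+H\,\mathbf 1\{i=i^*\},\qquad \Sigma_i=\sum_{k=1}^i\big[\cL^{\le j_k}(D^{k-1},x_k)-\epsilon_0\big].
\end{equation}

First let $i\le\omega/(2\nu^2)$, so that $i<i^*$. By~\eqref{eq:f2}, $S_{D^{k-1}}\le e^{1/2}S_D\le B$ in every epoch. Lemma~\ref{le:edge}(iv) bounds each summand by $2/J-\epsilon_0<0$.

Now let $i>\omega/(2\nu^2)$, so that $B=o(i)$. Fix an epoch and an index $k$. Write $s=x_1+\dots+x_{k-1}$, $a=a_{D^{k-1}}$ and $v=\sum_ya_yy$, so that $u_{D^{k-1}}=z_D+s+v$. Comparing $a$ with zero and using~\eqref{eq:f1},
\[
\tfrac12\|s+v\|^2\le\tfrac12\|s\|^2+\sum_y\big[-a_y\ip{y}{z_D}-\pi(a_y)\big]\le\tfrac12\|s\|^2+S_D^- .
\]
Consequently
\[
|\ip{x_k}{u_{D^{k-1}}}|\le|\ip{x_k}{z_D}|+(k-1)\nu^2/J+\nu\sqrt B .
\]
Use $|\ell|\le\lambda+\varphi(\ell)+\varphi(-\ell)$, sum over the epochs and over $k$, and apply Lemma~\ref{le:edge}(iii). Since $i\nu^2\le\epsilon_0$, this gives
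\[
\Sigma_i\le(1+o(1))\Big(\frac iJ+\frac B2+\frac{i^2\nu^2}2\Big)+o(i)-i\epsilon_0\le-i\Big(\frac{\epsilon_0}2-\frac1J-o(1)\Big).
\]
The right side is negative, and it is at most $-H$ when $i=i^*$. In every case~\eqref{eq:chain} gives $Q_D(j)\le0$.
\end{proof}

\subsection{Normalizing Constants and Tail Bounds}
\begin{lemma}\label{le:Z}
There is $r_0>0$, depending only on $n,\beta,\delta,\epsilon,\xi$, such that every step of cost $r\le r_0$ satisfies
\begin{align}
\ln\int e^{\Phi_D(t)-\Phi_D(t-1)}\,dY_t&\le r\Big(\frac{\|a_D\|_1}{2\omega}+\beta\Big),\label{eq:Z1}\\
|\ln Z|&\le r\Big(\frac{\|a_D\|_1}{2\omega}+O(\Gamma^3)\min\{S_D,2B\}+\beta\Big).\label{eq:Z2}
\end{align}
Here $a_D$ and $S_D$ refer to the current epoch before the step. Inequality~\eqref{eq:Z1} remains valid if the coefficient $\lambda$ in $\pi$ is changed.
\end{lemma}
\begin{proof}
In this proof $O_*$ hides constants that may also depend on $n,\beta,\delta$. Write $a=a_D$, $Y_t=\sum_x(1-a_x)x_t+N$ and $N_x=\ip{x_t}{N}$. Then $e^{\Phi_D(t)-\Phi_D(t-1)}=\mathsf n(N)e^{X}$, where $X\ge0$ because $a$ remains feasible. The two integrals are $\E e^X$ and $Z=\E e^{X-\Delta C}$, where $N\sim\mathcal N(0,I)$ and $\Delta C$ is the increment of $C_D$. Each $N_x$ is centered Gaussian with variance at most $r$.

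The old objective in~\eqref{eq:Phi} has zero gradient at $a$. Moving to $a'$ therefore lowers it by at least the sum of the Bregman divergences of $\pi$. The new step adds at most $-\sum_x(a'_x-a_x)N_x$ relative to $a$. Put $b_x=\pi'(a_x)$, so that $\varphi'(b_x)=a_x$. Maximizing in each coordinate gives
\[
0\le X\le\sum_x\big[\varphi(b_x-N_x)-\varphi(b_x)+a_xN_x\big].
\]
Each summand is at most $\min\{|N_x|,N_x^2/\omega\}$. It is also at most $a_xN_x^2/(2\omega)+O_*(|N_x|^3)$. Hence $\E X\le r\|a\|_1/(2\omega)+O_*(r^{3/2})$ and $\E e^X=1+\E X+O_*(r^{3/2})$. This proves~\eqref{eq:Z1} for small $r_0$.

Next, $C_D$ is a smooth function of the vector of scores, and its first three derivatives are $O_*(1)$. Let $s_*=\min\{S_D,2B\}$. By~\eqref{eq:f2} and $|\chi''|=O(1/B)$, the absolute entries of its gradient sum to at most $2s_*/\omega$, and those of its Hessian sum to $O(s_*/\omega^2)$. The gradient vanishes unless $S_D^-<2B$, and in that case $\|a\|_1\le6B/\omega$. The score of $x$ changes by $N_x$ plus a deterministic term of size at most $r\|a\|_1$. Taylor's formula gives
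\[
|\E\,\Delta C|+\E(\Delta C)^2\le O(rs_*B/\omega^2)+O_*(r^{3/2}).
\]
Since $|X|+|\Delta C|=O_*(r+\sum_x|N_x|)$ and $X=O_*(\sum_xN_x^2)$, expanding the exponential gives
\[
Z=1+\E X-\E\,\Delta C+\tfrac12\E(\Delta C)^2+O_*(r^{3/2}).
\]
This proves~\eqref{eq:Z2} for small $r_0$.
\end{proof}

If $\bar S_D\le B/2$, then~\eqref{eq:a} and~\eqref{eq:Z2} give $|\ln Z|=O(r\Gamma^4)$. The sum of $|\ln Z|$ over all such steps is thus $O(\nu^2\Gamma^4)=o(1)$. If $\bar S_D>B/2$ and $\|a_D\|_1\le A$, then $|\ln Z|\le rA/\omega=\zeta g_{\max}r/\nu^2$. Whenever line 2 of Algorithm~1 is reached, therefore,
\begin{equation}\label{eq:h}
(1-\zeta)\,g(\bar S_D)\,r_t/\nu^2\le h\le(1+\zeta)\,g(\bar S_D)\,r_t/\nu^2 .
\end{equation}
In particular, the algorithm is well defined.

A \emph{node} is a history at which the mechanism is still running: the start, the state after a draw, or the state after a checkpoint. Let $j$ be the number of checkpoints passed. Unless line 1 has been triggered on the way, in which case the density is zero, the log-density of reaching a node is
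\begin{equation}\label{eq:dens}
\Psi_D-Q_D(j)-\sum_{\text{steps}}\frac{r_t}{\nu^2}g(\bar S_D)-\sum_{\text{checkpoints}}g(\bar S_D)-\sum_{\text{steps with }\bar S_D\le B/2}\ln Z .
\end{equation}
Write $\bar\Phi_D=\sum_{j=1}^J\Phi_D^j$. The density of a node is thus at most $\exp(\bar\Phi_D-Q_D(j)+o(1))$.

A set of histories is \emph{prefix-free} if none of its members extends another. Its \emph{$D$-mass} is the Lebesgue integral of $e^{\bar\Phi_D}$ over the set, summed over the possible lengths.

\begin{lemma}\label{le:tail}
Let $E$ be a prefix-free set of histories, $x$ a record, $\mathcal J$ a nonempty set of epochs and $y>0$.
\begin{enumerate}
\item[(i)] If $\max_j\|a_D^j\|_1>A$ on $E$, then its $D$-mass is at most $2\delta^2$.
\item[(ii)] If $\sum_{j\in\mathcal J}|\ip{x^j}{u_D^j}|\ge y$ on $E$, then its $D$-mass is at most $2^{J+1}\exp\big(-Jy^2/(2|\mathcal J|\nu^2)\big)$.
\end{enumerate}
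\end{lemma}
\begin{proof}
Define $\tilde\Phi_D$ like $\bar\Phi_D$, but with the coefficient $\lambda$ in $\pi$ replaced by
\[
\lambda_t=\frac\lambda2+\frac{\lambda}{4\nu^2}\sum_{s\le t}r_s\le\frac{3\lambda}4 .
\]
In a step, first raise this coefficient, and let $a$ be the resulting maximizer in the current epoch. This lowers $\tilde\Phi_D$ by at least $\lambda r_t\|a\|_1/(4\nu^2)\ge r_t\|a\|_1/(2\omega)$. Then~\eqref{eq:Z1} gives
\[
\int e^{\tilde\Phi_D(t)}\,dY_t\le e^{\beta r_t}e^{\tilde\Phi_D(t-1)} .
\]
Initially $\tilde\Phi_D\le Jn\omega e^{-2\Gamma}=o(1)$. By induction over the steps, the integral of $e^{\tilde\Phi_D}$ over any prefix-free set is at most $2$. The one-step bound holds for every past, so the same is true if each $Y_t$ is first translated by a vector determined by the past.

Part (i) follows from $\tilde\Phi_D\ge\bar\Phi_D+\frac\lambda4\sum_j\|a_D^j\|_1$ and $\lambda A/4=2\Lambda$.

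For (ii), keep the same $a_D^j$ in~\eqref{eq:Phi}. For every real $\theta$ this gives
\[
\Phi_D^j(Y^j-\theta x^j)\ge\Phi_D^j(Y^j)+\theta\ip{x^j}{u_D^j}-\theta^2\nu^2/(2J).
\]
Take $\theta=\pm Jy/(|\mathcal J|\nu^2)$ in each epoch of $\mathcal J$. At every point of $E$, some choice of signs raises $\bar\Phi_D$ by at least $Jy^2/(2|\mathcal J|\nu^2)$. Sum the translated bounds over the at most $2^J$ choices.
\end{proof}

\subsection{Privacy}
Fix $D'=D+x$ and write $W^j=\ip{x^j}{u^j_{D'}}$. Call a node \emph{bad} if, for some $j$,
\[
|W^j|>2\epsilon/\sqrt J,\qquad \|a_D^j\|_1>A,\qquad\text{or}\qquad\|a_{D'}^j\|_1>A .
\]
Call a node \emph{exceptional} if it immediately follows a checkpoint $j$ with $Q_{D'}(j)=H$ and $\cL^{\le j}(D',x)>\epsilon_0$.

\emph{Bad nodes are rare under both laws.} Consider the first bad node of a history. By Lemma~\ref{le:tail}, those of the first or third kind have $D'$-mass $O(\delta^2)$. Their $D$-mass is also $O(\delta^2)$, because $\bar\Phi_D\le\bar\Phi_{D'}+J\lambda$. The remaining ones have $D$-mass $O(\delta^2)$. On them all $|W^j|\le1$, so Lemma~\ref{le:edge}(ii) shows that their $D'$-mass is $O(\delta^2)$ too. Hence a bad node is reached with probability $O(\delta^2)$ under $P_D$ and under $P_{D'}$.

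\emph{Exceptional nodes are rare under $P_{D'}$.} At such a node $\sum_j|W^j|\ge\epsilon_0-o(1)$ by Lemma~\ref{le:edge}(iii), and the density carries the factor $e^{-H}$. Apply Lemma~\ref{le:tail}(ii) to each checkpoint. The total probability is at most
\[
O(1)\exp\Big(-H-\frac{\epsilon_0^2-o(1)}{2\nu^2}\Big)=\exp\Big(-\frac{\epsilon_0(\epsilon_0-2/J)-o(1)}{(1-\xi)\epsilon^2}\,\Lambda\Big)=o(\delta),
\]
by~\eqref{eq:J}. The two terms in the first exponent are nearly equal. Gaussian noise has only the second, and this accounts for the factor $2$.

\emph{Stopping reveals little.} Consider a node that is not bad. If both $\bar S_D$ and $\bar S_{D'}$ are at least $B/2$, the two values of $g$ agree. Otherwise, Lemma~\ref{le:edge}(i) shows that in every epoch $T^-<2B$, $T^++T^-=S_D+o(1)$ and $|\ell|\le1+o(1)$. Hence $|\bar S_{D'}-\bar S_D|\le2J$. In both cases the values of $g$, and those of $\ln g$, differ by at most $2J\zeta$.

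The function $1-e^{-h}$ is concave and increasing, and it vanishes at zero. By~\eqref{eq:h}, the two stopping probabilities in line 2 are therefore within a factor $e^{2J\zeta}(1+\zeta)/(1-\zeta)\le e^{1/J}$. The same holds at a checkpoint where neither $Q_D$ nor $Q_{D'}$ increases. If one of them increases, Lemma~\ref{le:Q}(iii) shows that the corresponding $g$ equals $g_{\max}$. The other is then at least $g_{\max}-1$, so both stopping probabilities are $1-o(1)$.

\emph{The likelihood ratio.} Consider an outcome that passes through no bad node. The terms $g$ in~\eqref{eq:dens} have total weight at most $J+1$, so they contribute at most $2J\zeta(J+1)\le4/J$ to the log-ratio. The final stop, if any, contributes at most $1/J$, and the normalizing constants contribute $o(1)$. If $j$ checkpoints were passed, then
\[
\Big|\ln\frac{dP_{D'}}{dP_D}-\big[\cL^{\le j}(D',x)-Q_{D'}(j)+Q_D(j)\big]-\cL^{j+1}(D',x)\Big|\le\frac5J+o(1),
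\]
where $\cL^{J+1}=0$. By Lemmas~\ref{le:edge}(iii) and~\ref{le:Q}(ii), the log-ratio is at least $-8/J$. If the outcome also avoids exceptional nodes, Lemmas~\ref{le:edge}(iii) and~\ref{le:Q}(i) bound it above by $\epsilon_0+2\epsilon/\sqrt J+6/J=\epsilon-8/J$. For every event $E$, therefore,
\[
P_{D+x}(E)\le e^{\epsilon-8/J}P_D(E)+o(\delta),\qquad P_D(E)\le e^{8/J}P_{D+x}(E)+o(\delta).
\]
This proves privacy for insertion and removal. For replacement, combine the first inequality for $x$ with the second for $x'$.

\subsection{Accuracy}
Under the Gaussian answers, each score in each epoch is a martingale with conditionally Gaussian increments of total variance at most $\nu^2$. All scores stay in $[-\lambda/2,\lambda/2]$ except with probability $2nJe^{-\lambda^2/(8\nu^2)}\le\beta/2$.

On this event $\bar S_D\le2nJ\omega e^{-2\Gamma}=o(\beta/\Lambda)$ throughout. Line 1 is never triggered, by~\eqref{eq:a}, and $Q_D=0$, by Lemma~\ref{le:Q}(iii). The terms $g$ in~\eqref{eq:dens} sum to at most $(J+1)e^{1-\Gamma}=o(\beta)$. The terms $|\ln Z|$ sum to $o(\beta)$, by~\eqref{eq:a} and~\eqref{eq:Z2}. Finally, $\Psi_D$ is at least the Gaussian log-density minus $\bar S_D$. The density of Algorithm~1 is thus at least $1-\beta/2$ times the Gaussian density on this event. The total variation distance is at most $\beta$. \hfill$\square$

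\section{Proof of Theorem~\ref{th:low}}\label{ap:low}
We use three standard facts about independent uniform unit vectors $e,e_1,\dots,e_N$ in $\mathbb R^d$~\cite{Ball,Ver}. For a unit vector $u$ and $a\ge0$,
\[
\Pr[\ip ue\ge a]\le e^{-da^2/2},\qquad \E\exp(a\ip ue)\le\exp\frac{a^2}{2d},\qquad \E\Big\|\sum_ie_ie_i^\top\Big\|_{\rm op}=O(1+N/d).
\]

\subsection{Part 1}
It suffices to treat removals, since a removal can be simulated by a replacement with the zero vector. Put
\[
\sigma^2=\frac{(1-\xi/2)\Lambda}{\epsilon^2},\quad h=\Big\lfloor\frac{(1-\xi/8)\Lambda}{\epsilon}\Big\rfloor,\quad b=\Big\lfloor\frac{\xi\Lambda}{4\epsilon}\Big\rfloor,\quad \rho=1-\frac bh,\quad T=\Big\lceil\frac{40}{\xi^2}\Big\rceil .
\]
Draw a uniform orthonormal frame $e_0,\dots,e_T$. Set $v_T=e_T$ and $v_{t-1}=\rho v_t+\sqrt{1-\rho^2}\,e_{t-1}$. A \emph{cluster} consists of $h$ copies of $v_0$ and $b$ copies of each of $v_1,\dots,v_T$. It has $m=h+Tb\asymp\Lambda$ unit vectors.

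With $\gamma=\sqrt{b(2h-b)}\asymp\Lambda$, we have $hv_{t-1}+bv_t=hv_t+\gamma e_{t-1}$. The sum of the cluster is therefore $he_T+\gamma\sum_{t<T}e_t$. Note that
\begin{equation}\label{eq:gam}
\frac{\gamma^2}{2\sigma^2}=\frac{b(h-b/2)}{\sigma^2}\ge\big(1+\xi/4-o(1)\big)\epsilon b .
\end{equation}
The prior takes $N=\lfloor n/m\rfloor$ independent clusters, with frames $(e_{i,t})_t$.

Suppose that $z=Y-s(D)$ has $\E\|z\|^2<(1-\xi)d\Lambda/\epsilon^2$. By Markov's inequality, $\|z\|^2\le d\sigma^2$ with probability at least $\xi/2$. The operator norm bound gives
\[
\E\Big[\mathbf 1\{\|z\|^2\le d\sigma^2\}\,\frac1N\sum_{i\le N}\sum_{t<T}\ip{z}{e_{i,t}}^2\Big]=O\big(\Lambda(1+d/N)\big)=o(\Lambda^2).
\]
So there is a fixed cluster for which, with probability at least $\xi/4$, we have $\|z\|^2\le d\sigma^2$ and $|\ip z{e_t}|=o(\Lambda)$ for all $t<T$.

Let $s'$ be the sum of the other clusters. Since $m=o(\sigma\sqrt d)$, the output lies with probability at least $\xi/4$ in the random set
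\[
E=\big\{y:\ \|y-s'\|\le(1+o(1))\sigma\sqrt d,\ \ \ip{y-s'}{e_t}\ge(1-o(1))\gamma\text{ for all }t<T\big\},
\]
where the $o(1)$ terms are deterministic.

Let $\mathcal F_t$ be generated by the other clusters and $e_t,\dots,e_T$. For $t\ge1$, given $\mathcal F_t$, the vector $(e_0+\dots+e_{t-1})/\sqrt t$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. The cap bound and~\eqref{eq:gam} give, for every fixed $y$,
\begin{equation}\label{eq:cap}
\Pr[y\in E\mid\mathcal F_t]\le e^{-(1+\xi/5)\epsilon bt}.
\end{equation}
This is trivial for $t=0$.

Remove the records of the cluster one at a time, in the order $v_0,v_1,\dots,v_T$. Let $P_i$ be the output law after $i$ removals. By DP, the measure $\tau_i=(P_i-e^\epsilon P_{i+1})_+$ has mass at most $\delta$, and
\[
P_0(E)\le e^{\epsilon m}P_m(E)+\sum_{i<m}e^{\epsilon i}\tau_i(E).
\]
If removal $i+1$ takes a copy of $v_t$, then $i<h+tb$ and $\tau_i$ is $\mathcal F_t$-measurable. Also, $P_m$ is $\mathcal F_T$-measurable. Take expectations and use~\eqref{eq:cap}:
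\[
\xi/4\le e^{\epsilon h-\xi\epsilon bT/5}+m\delta e^{\epsilon h}\le e^{-(1-o(1))\Lambda}+me^{-\xi\Lambda/8}.
\]
The right side tends to zero, which is a contradiction.

\subsection{Part 2}
Take $n$ independent uniform unit vectors $x_i$. We may assume that $z=Y-s(D)$ has $\E\|z\|^2\le2d\Lambda/\epsilon^2$. Then $|\E\ip{s(D)}z|/n\le(\E\|z\|^2/n)^{1/2}=o(1)$. So for some $i$, the vector $u=Y-s(D-x_i)=z+x_i$ satisfies $\E\ip{x_i}u\ge1-o(1)$.

If $Y$ is instead generated from $D-x_i$, then $x_i$ is independent of $u$. Under that law, $\exp(\theta\ip{x_i}u-\theta^2\|u\|^2/(2d))$ has mean at most $1$. The Donsker--Varadhan inequality gives, under the original law,
\[
\theta\,\E\ip{x_i}u-\frac{\theta^2}{2d}\E\|u\|^2\le(1+o(1))\frac{\epsilon^2}{4\Lambda}\qquad\text{for all }\theta>0 .
\]
Optimizing $\theta$ yields $\E\|u\|^2\ge(2-o(1))d\Lambda/\epsilon^2$. Since $\|u-z\|=1$, the same bound holds for $z$. \hfill$\square$

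\section{Proof of Theorem~\ref{th:conv}}\label{ap:conv}
Each user spends exactly its budget. For a given user, the rest of the system acts as a randomized adaptive server, so Theorem~\ref{th:main} gives privacy. Replacing the users one at a time by Gaussian answers changes the law of $w_M$ by at most $U\beta$ in total variation. This changes $\mathcal R$ by at most $U\beta\Theta$.

With Gaussian answers, the gradient error in~\eqref{eq:gd} is $\mathcal N(0,vI)$, where $v=MG^2/(Un^2\nu^2)$. Note that $L_{\rm tr}v/2=\mu^2M\cE'$ and $\eta_m\le1/L$. Apply item 3 of Assumption~\ref{as} at the point $w_m-\eta_m\nabla F(w_m)$, and then item 2:
\[
\E F(w_{m+1})-F^*\le(1-2\mu\eta_m+\mu L\eta_m^2)\big(\E F(w_m)-F^*\big)+\eta_m^2\mu^2M\cE' .
\]
The first coefficient is at least $(1-\mu\eta_m)^2\ge0$. Substituting $\eta_m$ shows by induction that $\E F(w_m)-F^*\le b_m$, where
\[
b_{m+1}=b_m-\frac{b_m^2}{\kappa b_m+M\cE'}>0 .
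\]
The function $(\kappa b+M\cE')/b^2$ is decreasing, so its integral over $[b_{m+1},b_m]$ is at least $1$. Summing over $m$,
\[
M\le\kappa\ln(\Theta/b_M)+M\cE'/b_M .
\]
If $b_M\ge\cE$, the first term is at most $M_0$, and hence $b_M\le\cE'/(1-M_0/M)$. If $b_M<\cE$, the same bound is immediate. \hfill$\square$

\section{Proof of Corollary~\ref{co:mm}}\label{ap:mm}
For the upper bound, use Theorem~\ref{th:conv} with $M/M_0\to\infty$ and $\beta=\min\{1/2,\cE/(U\Theta\Lambda)\}$. The hypotheses give $\ln(n\Lambda/\beta)=o(\Lambda^{1/4})$, and $\xi$ is arbitrary.

For the lower bound, let $\Pi$ project onto a subspace of dimension $p$, and let the records lie in the unit ball of that subspace. Take $F_0(w)=\frac\mu2\|\Pi w\|^2$, $f(w;x)=-G\ip xw$ and $w_0=0$. Assumption~\ref{as} holds, and
\[
F(w)-F^*=\frac\mu2\|\Pi w-w^*\|^2,\qquad w^*=\frac{G}{\mu Un}\sum_ks(D_k).
\]
Projecting $\Pi\hat w$ onto the ball of radius $G/\mu$ does not increase this loss and makes it at most $2G^2/\mu\le\Theta$. It therefore suffices to bound the uncapped loss.

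Draw the datasets independently from the prior of Theorem~\ref{th:low}, in dimension $p$. Given the transcript $\mathcal T$, the users' pairs of data and coins remain independent. This follows by induction, since each message imposes a condition on its sender's pair only. The posterior mean minimizes squared error, and posterior variances add. Hence
\[
\E F(\hat w)-F^*\ge\frac{G^2}{2\mu U^2n^2}\sum_{k=1}^U\E\big\|s(D_k)-\E[s(D_k)\mid\mathcal T]\big\|^2 .
\]
Regard the other datasets as internal randomness. Then $\E[s(D_k)\mid\mathcal T]$ is an $(\epsilon,\delta)$-DP estimator based on $D_k$. By part 1 of Theorem~\ref{th:low}, each summand is at least $(1-\xi)p\Lambda/\epsilon^2$. Since $p\mu=(1-o(1))L_{\rm tr}$, the risk is at least $(1-\xi-o(1))\cE$.

A bound on the Kullback--Leibler divergence is also preserved by mixing and post-processing. Part 2 of Theorem~\ref{th:low} then gives the last claim in the same way. \hfill$\square$

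\end{document}
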